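# The Cross-Entropy Policy Update Can Oscillate Forever

Claude

*Autonomous unpublished manuscript*

### A sharp threshold on the discount factor

**Abstract.** A simple way to train an actor is to treat the greedy action as a class label and take a gradient step on the cross-entropy loss. Laroche and Tachet des Combes (2022) conjectured that this update finds an optimal policy in finite Markov decision processes, given tabular softmax logits and an exact critic. We disprove the conjecture and determine the discount factors for which it holds. If $\gamma\le 1/2$, the values converge to the optimum. For every $\gamma>1/2$, we construct a problem with a unique optimal policy on which they oscillate forever. The oscillation starts from the uniform policy, all states have the same weight, and a single problem defeats every non-summable sequence of learning rates below a prescribed bound. For $\gamma>3/4$, we obtain the same conclusion with on-policy state weights.

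## 1 Introduction

Many reinforcement learning (RL) algorithms improve a policy by classification: a critic or a planner proposes an action, and the policy is trained to predict it (Lagoudakis and Parr, 2003; Anthony et al., 2017). Fitting greedy labels exactly gives policy iteration. In practice the labels change long before they are fitted. The basic model of this situation takes one gradient step per label:

$$
\theta_{t+1}(s,a)=\theta_t(s,a)+\eta_t\,d_t(s)\big(\mathbf 1\{a=g_t(s)\}-\pi_t(a|s)\big). \tag{1}
$$

Here $\pi_t$ is the softmax of the logits $\theta_t$, the action $g_t(s)$ maximizes $Q^{\pi_t}(s,\cdot)$, and $d_t$ is a distribution over states.

Laroche and Tachet des Combes (2022) showed that (1) unlearns outdated decisions much faster than policy gradient. They also showed that a step can lower the value, which blocks the usual convergence proofs. The update converged consistently in their experiments, and they left its convergence and global optimality as a conjecture.

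We settle this conjecture. Our contributions are the following.

- Theorem 1 proves convergence to the optimal values when $\gamma\le1/2$, including the critical case. The optimal policy need not be unique.
- Theorem 2 gives a counterexample with uniform state weights for every $\gamma>1/2$, so the threshold is exact. Small or decaying learning rates do not help.
- The same theorem covers on-policy state weights for every $\gamma>3/4$.

## 2 Related works

**Tabular policy optimization.** With exact values and sufficient state coverage, softmax policy gradient converges to an optimal policy (Mei et al., 2020; Agarwal et al., 2021). Laroche and Tachet des Combes (2021) extended this to general state weights. These proofs rely on monotone improvement, as does the analysis of conservative policy iteration (Kakade and Langford, 2002).

**Cross-entropy actors.** The closest work is that of Laroche and Tachet des Combes (2022). They restore monotonicity by lowering all non-greedy logits equally, and prove that this modified update converges. It coincides with (1) when there are two actions. Chan et al. (2022) show that reducing a forward KL divergence to a Boltzmann target need not improve the policy. Wang et al. (2026) prove convergence of reward-weighted likelihood updates with stale data in bandits. To our knowledge, it was not known whether the losses of value under (1) can recur indefinitely.

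**Policy oscillation.** Classical examples of oscillation involve function approximation (see Wagner, 2011) or incomplete asynchronous evaluation (Williams and Baird, 1993). Our example has neither. Our positive result starts from a bound on the loss of greedy actions, in the manner of Singh and Yee (1994).

**Softmax dynamics with a fixed target.** Cabannes et al. (2024) study cross-entropy training with fixed labels through exponentials of the logits, and parts (b) and (c) of our Lemma 3 are estimates of this kind. Arnal et al. (2025) analyze fixed signed targets using the conservation of the sum of the logits and their linear drift. We use both devices with a moving target. All the estimates that we need are proved below.

## 3 Setting

We consider a finite Markov decision process (MDP) with action sets $\mathcal A(s)$, transition laws $P_{s,a}$ and discount factor $\gamma<1$. We write $V^\pi,Q^\pi$ for the values of a policy and $V^*,Q^*$ for the optimal values. A *terminal* state is absorbing and has a single action, with reward zero.

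Two choices of state weights are of particular interest. The weights are *uniform* if $d_t$ is the uniform distribution. They are *on-policy* if

$$d_t=(1-\gamma)\sum_{j\ge0}\gamma^j p_0(P^{\pi_t})^j,$$

where $p_0$ is the initial distribution. We call $\alpha_t(s)=\eta_td_t(s)$ the step size at $s$.

Laroche and Tachet des Combes prove that their modified update reaches the optimal values from any $\theta_0$, provided that the optimal policy is unique and

$$\sum_t\alpha_t(s)=\infty\quad\text{for every state }s. \tag{2}$$

The question is whether (1) has the same guarantee.

## 4 The cross-entropy update

**Definition (CE update).** *The CE update is the iteration (1), with $\pi_t(a|s)\propto e^{\theta_t(s,a)}$ and $g_t(s)\in\arg\max_aQ^{\pi_t}(s,a)$. Ties are broken arbitrarily, and "the greedy action" means the selected one.*

**Intuition.** Suppose that one logit lies far above the others. While other actions are greedy, their logits rise and the leader falls, but the policy hardly moves. When the lead is exhausted, the probability passes to the actions that were promoted most, even if they are no longer greedy. A state can thus carry out old decisions after a delay.

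Now take two states, each with the option of paying $1$ and moving to the other. Each option can be greedy at a moment when the other state is cheap. If both decisions are carried out later and together, they form a loop of cost $1/(1-\gamma)$. One step upstream, this loop costs $\gamma/(1-\gamma)$. When $\gamma>1/2$ this exceeds $1$, so paying $1$ becomes greedy in another pair of states, and the mistake propagates.

**Small discount factors.** Up to this threshold, no mistake can sustain itself.

**Theorem 1 (Convergence).** *Let $\gamma\le1/2$, and assume (2) and $\alpha_t(s)\le1$. Then, in every finite MDP and from every $\theta_0$, the CE update satisfies $V^{\pi_t}\to V^*$. If $\gamma<1/2$, the bound on the step sizes is not needed.*

**Large discount factors.** Our main result shows that the conjecture fails everywhere above the threshold.

**Theorem 2 (Perpetual oscillation).** *Fix $\bar\eta>0$ and consider either of the following cases:*

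- *(U) the weights are uniform and $\gamma\in(1/2,1)$;*
- *(O) the weights are on-policy and $\gamma\in(3/4,1)$.*

*There exist a finite MDP with discount $\gamma$ and a unique optimal policy, a neighborhood $\Theta$ of $\theta=0$, and $c>0$ with the following property. For every $\theta_0\in\Theta$, every sequence $\eta_t\in(0,\bar\eta]$ with $\sum_t\eta_t=\infty$, and every way of breaking ties, the values $V^{\pi_t}$ do not converge, and*

$$\|V^*-V^{\pi_t}\|_\infty\ge c\quad\text{for all }t.$$

*In case (O), $p_0$ charges every non-terminal state.*

Both theorems are proved in Appendix A.

**Comparison to the modified update.** The examples of Theorem 2 satisfy (2) and have a unique optimal policy. The modification made by Laroche and Tachet des Combes therefore cannot be dropped from their convergence theorem. Since the MDP is chosen before the learning rates, no problem-dependent step size condition can replace it.

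## 5 The counterexample

### 5.1 Parameters

We first choose three constants.

- In case (U), let $\mu=0$ and $\kappa=\beta\in(1/2,\min(\gamma,0.6))$.
- In case (O), let $\mu=\beta=1/2$ and $\kappa\in(1/4,\min(\gamma-1/2,1/3))$.

Set $\chi=\kappa/(1-\mu)$ and $M=1/(1-\beta)$. In both cases,

$$\max(\beta,\mu+\kappa)<\gamma,\qquad \chi<2/3,\qquad \chi^2M<0.9,\qquad \chi M>1. \tag{3}$$

Next, take a large integer $m\ge10$ and set

$$\delta=4/m,\qquad \tau=2m,\qquad W=m\tau+2,\qquad \Lambda=W+3\tau+5.$$

Note that $\Lambda<2W-4$. We then take a large $L$, set $n=\lceil e^{\Lambda L}\rceil$, and finally choose small $\zeta,\epsilon,\nu>0$, in this order.

We work with costs $J=-V^\pi$ on the non-terminal states, and specify an action by an affine function $q(J)=q_0+\sum_sq_sJ(s)$ with $q_s\ge0$ and $\sum_sq_s\le\gamma$. This action has reward $-q_0$, moves to $s$ with probability $q_s/\gamma$, and otherwise moves to a terminal state. Its $Q^\pi$-value is $-q(J)$, so greedy actions minimize $q(J)$. Every action contains the term $B=\zeta\sum_sJ(s)$, which leaves room for small coefficients of either sign.

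### 5.2 States and actions

There are $n$ *blocks*, indexed by $k\in\mathbb Z/n\mathbb Z$. Block $k$ contains a *stopwatch* $z_k$ and six *cells* $(k,i,e)$, with $i\in\{0,1,2\}$ and $e\in\{1,2\}$. The *partner* of $u=(k,i,e)$ is $\bar u=(k,i,3-e)$. There are also three *starters* $x_0,x_1,x_2$ and a master stopwatch $z_*$. The three *inputs* of block $k$ are

$$H_{k,i}=\tfrac12\big(J(k-1,i,1)+J(k-1,i,2)\big)+\mathbf 1\{k=0\}\,L^{-2}J(x_i).$$

**Stopwatches.** A stopwatch $z$ has two actions,

$$q_{\rm run}=B+\epsilon S,\qquad q_{\rm reset}=B,$$

where $S=\chi H_{k,0}-1$ for $z_k$ and $S=-1$ for $z_*$. With $y=\theta(z,{\rm run})-\theta(z,{\rm reset})$, its *reading* is

$$R=(y+e^y)/(2L).$$

Define the affine functions $X=B-J(z)$ and $Y=J(z)-B-\epsilon S$. The Bellman equation at $z$ gives

$$(X,Y)=-\epsilon S\cdot\big(\pi({\rm run}|z),\ \pi({\rm reset}|z)\big). \tag{4}$$

**Menus.** A *menu* attached to a stopwatch is a list of actions $0,\dots,N$ with boundaries $1\le R_1<\dots<R_N$. The *slot* of action $j$ is $[R_j,R_{j+1}]$, where $R_0=-\infty$ and $R_{N+1}=\infty$. Let $o_j$ be the value of $e^y$ at reading $R_j$. The *scores* are

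$$\phi_0=\nu,\qquad \phi_j=\sum_{l=1}^j(X-o_lY)\quad(j\ge1).$$

**Cells.** For a cell $u=(k,i,e)$, let

$$F(u)=\mu J(u)+\kappa H_{k,e},\qquad C(u)=1+\beta J(\bar u).$$

The cell has a *free* menu and a *costly* menu, both attached to $z_k$. A free action with score $\phi$ has $q=B+F(u)-\epsilon\phi$. A costly action with score $\phi$ has $q=B+C(u)-\epsilon\phi$. The slots are as follows.

| Menu | Actions, in order | Slots |
|---|---|---|
| free | $h_1$ | up to $(4e-1)W-1$ |
| | $f_0$ | from there to $4eW+1$ |
| | $h_2$ | from there to $(4i+11)W-3$ |
| | $f_1,\dots,f_{W+3}$ | consecutive slots of length $1$ |
| | $h_0$ | from $(4i+12)W$ on |
| costly | $c_0$ | up to $(4e-1)W+1$ |
| | $c_1,\dots,c_m$ | consecutive slots of length $\tau$ |
| | $c_{m+1}$ | from $4eW-1$ on |

**Starters.** The starter $x_i$ has $K=\lceil e^{(\Lambda+W)L}\rceil$ costly actions, with $q=B+ML^2$. It also has a free menu $(a_0,a_1)$ attached to $z_*$, with $q=B-\epsilon\phi$ and boundary $n+(4i-1)W-\Lambda$.

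For a cell or a starter $u$, we write $p(u)$ for the total probability of its costly actions.

**Initial distribution.** In case (O), we take $p_0$ proportional to $\rho$. Here $\rho=1$ at stopwatches and starters, $\rho=1/2$ at cells with $i=0$, and $\rho=(1-3\kappa)/2$ at the other cells.

### 5.3 Discussion

The three pairs of a block play their costly actions in turn, which produces three pulses of high cost. The first pulse resets the stopwatch of the next block. The second and third promote $c_1,\dots,c_m$ in its cells, one partner at a time, while the actions $h_j$ keep the policy free. The actions $f_j$ then exhaust the lead of the $h_j$, and that block emits its own pulses. While the pulses travel around the ring, the block rests on $h_0$ and rebuilds its lead. The starters supply the first three pulses.

## 6 Conclusion

With an exact critic and tabular logits, the CE update is guaranteed to reach the optimal values exactly when $\gamma\le1/2$. Above this threshold, decisions stored in the logits can combine into bad policies and regenerate themselves indefinitely.

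**Limitations and possible improvements.** Our MDPs are extremely large, so they say little about how often oscillations occur in practice. We do not know whether three actions per state suffice. For on-policy weights specifically, the range $1/2<\gamma\le3/4$ remains open.

## A Proofs of Theorems 1 and 2

### A.1 Dynamics in a single state

Fix a state with at least two actions. For an action $j$, let

$$y_j=\log\frac{\pi(j)}{1-\pi(j)},\qquad \Psi_j=y_j+e^{y_j}.$$

For a stretch of consecutive steps, we write $\theta^0$ for the initial logits and $\theta$ for the final ones.

**Lemma 3.** *The following holds for step sizes $\alpha\le1$ and any sequence of greedy actions.*

*(a) The sum of the logits is constant, and only the greedy logit can increase.*

*(b) In one step, $\Psi_j$ increases by at most $15\alpha$. If $j$ is greedy, then $\Psi_j$ increases by at least $\alpha$, and $y_j$ increases at least as much as $\theta_j$.*

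*(c) While $i$ is not greedy, $(\theta_i-\theta_j)^+$ does not increase, for any $j$. If no action of a set $G$ is greedy during a stretch, and $\lambda=\max_{j\in G}\theta_j$, then for $j\in G$,*

$$e^{\lambda-\theta_j}\le1+e^{\lambda-\theta^0_j},\qquad 0\le\min(\theta_j^0,\lambda)-\theta_j\le\log2. \tag{5}$$

*(d) Let $G$ be any nonempty set of actions. For $j\notin G$, let $\sigma_j$ be the sum of the step sizes over the steps of a stretch at which $j$ is greedy. Suppose that*

$$\frac1{|G|}\Big(\sum_{j\in G}\theta_j^0-\sum_{j\notin G}\sigma_j\Big)\ge\max_{j\notin G}(\theta_j^0+\sigma_j)+b.$$

*Then, for $j\notin G$, we have $\pi(j)\le e^{-b}$ throughout, including after the last step. Moreover $0\le\theta_j^0+\sigma_j-\theta_j\le e^{-b}\sum\alpha$.*

*Proof.* Part (a) is immediate from (1), for any step sizes.

For (b), write $y_j=\theta_j-\log\sum_{i\ne j}e^{\theta_i}$. The logit $\theta_j$ rises by at most $\alpha/(1+e^{y_j})$, with equality if $j$ is greedy. Each other logit falls by at most this amount, and does not rise if $j$ is greedy. So $y_j$ rises by at most $2\alpha/(1+e^{y_j})\le2$, and by at least $\alpha/(1+e^{y_j})$ if $j$ is greedy. The mean value theorem and $2e^2<15$ give the bounds on $\Psi_j$.

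For (c), let $Z=\sum_je^{\theta_j}$ at the current step. Non-greedy logits are transformed by $v\mapsto v-\alpha e^v/Z$, whose slope lies in $[0,1]$ when $e^v\le Z$. This proves the first claim, the case of a greedy $j$ being clear.

In the coordinate $x=e^{-v}$, the map is $x\mapsto xe^{\xi}$ with $\xi=\alpha/(xZ)\in[0,1]$. Its slope is $e^\xi(1-\xi)\in[0,1]$. Hence the order within $G$ is preserved and differences of the $x$'s do not grow. This yields $e^{-\theta_j}-e^{-\lambda}\le e^{-\theta_j^0}$, and (5) follows.

For (d), the left-hand side of the hypothesis bounds the mean logit of $G$ from below at all times. Each outside logit stays at most $\theta_j^0+\sigma_j$. Thus $\pi(j)\le e^{-b}$, and summing (1) gives the last claim. ∎

### A.2 Proof of Theorem 1

**Actions that stop being greedy vanish.** Suppose that $j$ is greedy only finitely often in some state, and that $\pi(j)\ge\varepsilon$ at some later step. Follow the iteration until the step sizes first sum to at least $1$. At the start of each of these steps, $\pi(j)\ge\varepsilon e^{-2}$. So $\theta_j$ loses at least $\varepsilon e^{-2}$.

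If this happened infinitely often, we would have $\theta_j\to-\infty$. The largest logit is at least the constant mean, so this would force $\pi(j)\to0$, a contradiction. Hence $\pi(j)\to0$.

**Case $\gamma<1/2$.** Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$ be the gap of an action, and let $D_t=V^*-V^{\pi_t}\ge0$. Then

$$D_t(s)=\sum_a\pi_t(a|s)\big(\Delta(s,a)+\gamma P_{s,a}D_t\big), \tag{6}$$

and greedy actions minimize the term in parentheses.

Let $\bar\Delta$ be the largest gap of an action that is greedy infinitely often. The previous paragraph and (6) give $\limsup\|D_t\|_\infty\le\bar\Delta/(1-\gamma)$. Whenever an action $a$ of gap $\bar\Delta$ is greedy, comparison with an optimal action gives

$$\bar\Delta+\gamma P_{s,a}D_t\le\gamma\|D_t\|_\infty. \tag{7}$$

Thus $\bar\Delta\le\gamma\bar\Delta/(1-\gamma)$. For $\gamma<1/2$ this implies $\bar\Delta=0$, and so $D_t\to0$.

**Case $\gamma=1/2$.** Suppose that $\bar\Delta>0$. Along the steps at which an action of gap $\bar\Delta$ is greedy, (7) forces $\|D_t\|_\infty\to2\bar\Delta$ and $P_{s,a}D_t\to0$.

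Take a limit point $(\pi_\infty,D_\infty)$ along these steps, and let $U=\{s:D_\infty(s)=2\bar\Delta\}$. For $s\in U$, let $G(s)$ be the support of $\pi_\infty(\cdot|s)$. Its actions have gap at most $\bar\Delta$. By (6), they must have gap exactly $\bar\Delta$ and all their successors in $U$. In particular $G(s)\ne\mathcal A(s)$, and

$$v_t=\min_{s\in U}\Big(\max_{a\in G(s)}\theta_t(s,a)-\max_{a\notin G(s)}\theta_t(s,a)\Big)$$

is unbounded above.

If $v_t>0$, then $D_t\ge\bar\Delta/\max_s|\mathcal A(s)|$ on $U$. For large $t$, no action of any $G(s)$ can then be greedy, so $v_{t+1}\le v_t$ by Lemma 3(c). If $v_t\le0$, then $v_{t+1}\le2$. Hence $v_t$ is bounded above, a contradiction. ∎

### A.3 Proof of Theorem 2

We take $\Theta=\{\|\theta\|_\infty<1/L\}$. Constants in $O(\delta)$ depend only on $\mu,\kappa,\beta$. The other asymptotic notations refer to $L\to\infty$ with $m$ fixed. They are uniform in the block, the initial point, the learning rates and the tie-breaking.

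#### A.3.1 Greedy actions

**Lemma 4.** *For suitable $\zeta,\epsilon,\nu$, Section 5 defines an MDP in which $B$, $\epsilon S$ and $\epsilon\phi_j$ are $O(L^{-2})$ under every policy. Under a softmax policy, an action of maximal score in a menu is:*

*(a) the first or the last action, if $S\ge0$;*

*(b) the first action or one whose slot contains $R$, if $S<0$;*

*(c) an action whose slot is within $1/L$ of $R$, if $S\le-1/20$.*

*Proof.* For fixed $L$, the coefficients of $S$ and $\phi_j$ are bounded uniformly in $\zeta,\epsilon,\nu\le1$. If $\epsilon$ is small relative to $\zeta$, the coefficients $q_s$ are therefore nonnegative. By (3), they sum to at most $\gamma$ when $L$ is large and $\zeta$ is small. The rewards, and hence $J$, stay bounded as $\zeta\to0$, which gives the $O(L^{-2})$ bound. We also take $\zeta\le1/(nL^2)$ for later use.

By (4),

$$X-o_lY=-\epsilon S\,\pi({\rm reset}|z)\,(e^y-o_l).$$

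With $\nu=0$, the sequence $\phi_j$ is thus strictly convex if $S>0$ and zero if $S=0$. If $S<0$, it is maximal exactly at the slots containing $R$. A positive $\nu$ only favors the first action, which proves (a) and (b).

If $S\le-1/20$ and $R>R_1+1/L$, then $e^y\ge o_1+1$, so $\phi_1\ge\epsilon/(20(o_1+2))$. Taking $\nu$ below this number for every menu proves (c). ∎

Call an input *low* if $\chi H\le0.95$. If $H_{k,0}$ is low, then run is greedy at $z_k$ and Lemma 4(c) applies.

At each stage of the proof, we designate a *source*, which is either a block or the triple of starters. The *receiver* is the next block, or block $0$ if the starters are the source. *Channel $i$* consists of the two cells of the source with index $i$, or of the starter $x_i$. It is *on* if its members have $p\ge1-\delta$, and *off* if they have $p\le\delta$.

**Lemma 5.** *If $H_{k,e}$ is low, the greedy action of each cell $(k,i,e)$ is free. Suppose moreover that $p\le\delta$ at all cells and starters outside the source, and let $k$ be the receiver. For large $m$:*

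*(a) all inputs of all blocks other than $k$ are low;*

*(b) $H_{k,i}=O(\delta)$ if channel $i$ is off, and $H_{k,i}=M+O(\delta)$ if it is on;*

*(c) if channel $0$ is on, then $S>0$ at $z_k$;*

*(d) if channel $e$ is on and channel $3-e$ is off, the greedy action of each cell $(k,i,e)$ is costly.*

*Proof.* We omit $O(L^{-2})$ terms. The costs of the cells are nonnegative, $L^{-2}J(x_i)=Mp(x_i)$, and

$$J(u)=(1-p(u))F(u)+p(u)C(u).$$

If a costly action is greedy, then $1\le C(u)\le F(u)$. Hence $J(u)\le F(u)$ and $F(u)\le\chi H_{k,e}$, so the input is not low. This proves the first claim.

Let $J_j$ and $H_j$ be the largest cell cost and the largest input in block $j$. Applying $J(u)\le\max(F(u),C(u))$ at a maximizing cell gives

$$J_j\le\max(M,\chi H_j). \tag{8}$$

Since $H_j\le J_{j-1}+M$ and $\chi<2/3$, all cell costs are at most $2M$. It follows that, for $u=(j,i,e)$,

$$p(u)\le\delta\quad\Longrightarrow\quad J(u)=F(u)+O(\delta)=\chi H_{j,e}+O(\delta). \tag{9}$$

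Similarly, two partners with $p\ge1-\delta$ both have cost $M+O(\delta)$.

By (9), $H_{j+1}\le\chi H_j+O(\delta)$ whenever $j+1\ne k$. Iterating around the ring gives $H_{k-1}=O(\delta)$, and (b) follows. Using (8) if the source is a block, and (9) otherwise, we also get $H_k\le M+O(\delta)$. Thus $\chi H_j\le\chi^2M+O(\delta)$ for $j\ne k$, which gives (a) by (3).

Part (c) follows from (b) and $\chi M>1$. In (d), we have $F(u)=\chi M+O(\delta)$ and $C(u)=1+O(\delta)$. ∎

We now fix $m$ large enough for all comparisons involving $O(\delta)$.

**The optimal policy is unique.** Consider the deterministic policy that plays $h_0$ in cells, $a_1$ in starters and run in stopwatches. All its costs are $o(1)$, so all inputs are low. By (4), $Y=0$ and $X>\nu$, so the last action of each menu has the strictly largest score. This policy is the only greedy policy for its own values, and hence the unique optimal one.

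#### A.3.2 Weights and time

Write $\alpha_t(s)=\bar\alpha_tw_t(s)$. In case (U), let $w_t=1$. In case (O), let $w_t=\sum_j\gamma^j\rho(P^{\pi_t})^j$. In both cases $\bar\alpha_t$ is a fixed multiple of $\eta_t$, and $\bar\alpha_t=O(1/n)$.

**Lemma 6.** *The weights $w$ of the cells lie between positive constants. Those of the stopwatches and starters are $1+O(L^{-2})$. If $p\le1/L$ at all cells outside the source, then the cells of the receiver have weight $1+O(1/L)$, and those of a source block satisfy*

$$|w(u)-1|\le\min\big(\tfrac12,\,|p(u)-p(\bar u)|\big)+O(1/L). \tag{10}$$

*Proof.* Only case (O) needs an argument. The total weight is $O(n)$, so the transitions of order $\zeta$ bring a flow $O(L^{-2})$ to each state. We omit this flow. Two partners $(j,i,1)$ and $(j,i,2)$ then satisfy

$$w_1=I+\tfrac12(1-p_1)w_1+\tfrac12p_2w_2$$

and the symmetric equation, where

$$I=\rho(j,i,1)+\frac\kappa2\sum_v(1-p(v))\,w(v).$$

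The sum is over the three cells $v=(j+1,i',i)$ if $i\in\{1,2\}$, and is empty if $i=0$. The solution is

$$w_1=2I\Big(1+\frac{p_2-p_1}{1+p_1+p_2}\Big),\qquad w_1+w_2=4I. \tag{11}$$

The total cell weight in block $j$ is therefore at most $6$ plus $2\kappa$ times that in block $j+1$. So it is bounded, and $w\ge\rho$ gives the lower bound. The claim for stopwatches and starters follows.

Let $E_j$ be the maximum of $|w-1|$ over the cells of block $j$. If $p\le1/L$ in blocks $j$ and $j+1$, then (11) gives $E_j\le3\kappa E_{j+1}+O(1/L)$. Since $3\kappa<1$, iterating from the receiver $k$ gives $E_k=O(1/L)$. Hence $I=1/2+O(1/L)$ in block $k-1$, and (11) yields (10). ∎

We say that step $t$ lasts $\bar\alpha_t/L$ units of *time*, and $\alpha_t(s)/L$ units of *local time* at $s$. The *level* of an action is its logit divided by $L$. We shift the logits of each cell by a constant so that their conserved sum is $\Lambda L$.

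In a stopwatch, the greedy action $j$ gains exactly $2\alpha/(1+e^{y_j})$ in $y_j$. It therefore gains $2\alpha(1+O(\alpha))$ in $\Psi_j$. In particular, the reading advances at rate $1+O(L^{-2})$ when run is greedy, and decreases otherwise.

#### A.3.3 Sleeping blocks

A block *falls asleep* at a step if its reading lies in $[21W,n]$ and each of its cells has nonnegative logits and $\pi(h_0)\ge1-1/L$. It remains *asleep* as long as its inputs stay low. During this time run and $h_0$ are greedy, and $\pi(h_0)\ge1-1/L$ persists.

**Lemma 7.** *Suppose that a block has been asleep for a time between $n/2$ and $14Wn$. Then its stopwatch has $y=\Lambda L+O(\log L)$. In each cell, the logit of $h_0$ is $\Lambda L+O(\log L)$ and all other logits are $O(\log L)$.*

*Proof.* When the block falls asleep, $\Psi_{\rm run}$ and $\Psi_{h_0}$ are positive and $O(nL)$. For $h_0$, this is because the logits are nonnegative with sum $\Lambda L$. By Lemmas 3(b) and 6, both quantities are of order exactly $nL$ at the end. So $y_{\rm run}$ and $y_{h_0}$ equal $\Lambda L+O(\log L)$.

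Let $\lambda$ be the largest logit other than that of $h_0$. Then $\theta_{h_0}=\lambda+\Lambda L+O(\log L)$. Conservation of the sum and (5) give

$$\lambda+\sum_{j\ne h_0}\min(\theta_j^0,\lambda)=O(\log L).$$

Since $\theta_j^0\ge0$, no two terms on the left have opposite signs. Each is therefore $O(\log L)$, and (5) concludes. ∎

#### A.3.4 Starting the oscillation

Given a time coordinate $T$, we say that the source *emits* if, for $i=0,1,2$,

$$
\begin{aligned}
&\text{channel }i\text{ is on for }T\in\big[(4i-1)W+\tfrac14,\ 4iW-\tfrac14\big],\\
&\text{channel }i\text{ is off for }T\notin\big[(4i-1)W-\tfrac14,\ 4iW+\tfrac14\big].
\end{aligned} \tag{12}
$$

**Lemma 8.** *Set $T=-2W$ when the master first reads at least $n-2W$. At that step, every block has been asleep for a time $(1+o(1))n$. The starters satisfy (12) for all $T\ge-2W$.*

*Proof.* **The starters.** The master always runs. In $x_i$, the action $a_0$ is greedy until the reading crosses the boundary, and $a_1$ is greedy afterwards, up to a time $O(1/L)$. By Lemma 3(b), $p(x_i)=O(1/L)$ from time $\Lambda+W+1$ until the switch. At the switch, $y_{a_0}=\Lambda L+O(\log L)$, and $\theta_{a_0}$ has gained $O(L)$.

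The other $K+1$ logits share the corresponding loss and stay within $2/L$ of each other, by Lemma 3(c). They are therefore $o(1)$. So $a_0$ has level $2\Lambda+W+o(1)$ at the switch.

Let $s$ be the time since the switch. Each costly action has probability at most $2/K$. For bounded $s$, the quantity $\log\sum_{\rm costly}e^{\theta_j}$ thus remains $(\Lambda+W)L+o(1)$. For $s\le\Lambda+W-1/8$, the probability of $a_1$ is exponentially small, and its level is $s+o(1)$.

The level of $a_0$ falls at rate at most $1+o(1)$, so $p=o(1)$ for $s\le\Lambda-1/8$. It falls at rate $1-o(1)$ until $\theta_{a_0}\le(\Lambda+W)L+\log L$, which happens at $s=\Lambda+o(1)$. It then falls at rate at least $L^{-1/2}/3$ until $\theta_{a_0}\le(\Lambda+W)L-\frac12\log L$, which takes time $o(1)$. Hence $p=1-o(1)$ for $s\in[\Lambda+1/8,\Lambda+W-1/8]$.

At the end of this interval, $y_{a_1}\ge-L/8-o(L)$. By Lemma 3(b), $p=O(1/L)$ for all $s\ge\Lambda+W+1/8$. This proves (12).

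**The blocks.** We first check that $p(x_1)=p(x_2)+o(1)$ before $T=-2W$. After time $\Lambda+W+1$, both are $o(1)$. Before that time, both states have greedy action $a_0$. Their update is nonexpansive in the supremum norm, since its Jacobian $\mathrm{Id}-\alpha(\operatorname{diag}\pi-\pi\pi^\top)$ is a stochastic matrix. Their initial logits differ by $O(1/L)$ and their weights by $O(L^{-2})$, so their logits stay within $O(1/L)$.

We claim that no costly action is greedy in a cell before $T=-2W$. As long as this holds, Lemma 3(c) gives

$$p(u)\le e^{2/L}\,\frac{m+2}{W+m+9}\le\delta$$

in every cell. Lemma 5, with the starters as source, then shows that greedy actions outside block $0$ are free. In block $0$, (9) gives

$$C(u)-F(u)=1-(1-\beta)\chi Mp(x_1)+O(\delta)\ge1-\chi-O(\delta)>0.$$

The claim follows by induction on the steps.

From time $\Lambda+W+1$ until $T=-2W$, all inputs are therefore low. Within a further bounded time, all readings exceed $21W$ and all cells have $\pi(h_0)\ge1-1/L$.

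It remains to check the signs of the logits. For every action $j$, the quantity $\theta_j-\langle\pi,\theta\rangle$ is at most the entropy of $\pi$. Hence one step increases $\|\theta\|_2^2$ by $O(\alpha)$ in a cell. After a bounded time, the unshifted logits are thus $O(\sqrt L)$. The shift is positive and of order $L$, so the shifted logits are positive. Every block therefore falls asleep within a bounded time. ∎

#### A.3.5 Propagating the oscillation

A block is *loaded* if its reading is within $L^{-1/2}$ of $10W$ and each of its cells has the following levels.

| Actions | Level |
|---|---|
| $h_0,h_1,h_2$ | within $L^{-1/2}$ of $\tau+1$ |
| $c_1,\dots,c_m$ | within $L^{-1/2}$ of $\tau$ |
| $f_1,\dots,f_{W+3}$ | within $L^{-1/2}$ of $0$ |
| $f_0,c_0,c_{m+1}$ | in $[1/4,7/2]$ |

**Lemma 9 (One round).** *Consider either the step of Lemma 8, with the starters as source, or a step after their pulses at which the source is a loaded block. Suppose that all blocks outside the source are asleep, the receiver for a time in $[n/2,13Wn]$. Set $T=-2W$ at this step.*

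*For large $L$, the source emits until some $T\in[10W-1,10W+1]$, at which the receiver is loaded. At that moment the source falls asleep if it is a block, and the remaining blocks have stayed asleep.*

*Proof.* We stop the analysis at the first step, if any, at which a cell outside the source has $p>1/L$. Before this step, Lemmas 5 and 6 apply. The sleeping blocks other than the receiver stay asleep, so they cannot cause a stop. The estimates below are derived forward in time and hold up to the stopping step. Step 3 shows that the receiver cannot cause a stop either.

**Step 1: the source emits.** For the starters, this is Lemma 8. A source block has low inputs. Its reading is therefore $T+12W+o(1)$, and its cells follow their free menus.

Consider a cell with index $i$. The action $h_2$ is greedy until $T=(4i-1)W-3+o(1)$. Initially $y_{h_2}=o(L)$, and this persists by Lemma 3(b). By Lemma 3(a,b), no level moves by more than $o(1)$. In particular $p=o(1)$.

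Next, $f_1,\dots,f_{W+3}$ are greedy in turn, each for a local time at most $2$ by (10). Let $s$ be the local time since this phase began, and let

$$G=\{h_0,h_1,h_2,c_1,\dots,c_m\}.$$

For $s\le W+4$,

$$\tau+\frac{3-s}{m+3}\ge\frac{6m-3}{m+3}>4.3,$$

while levels outside $G$ cannot exceed $7/2$. By Lemma 3(d), $\pi(G)=1-o(1)$, and the mean level of $G$ is $\tau+(3-s)/(m+3)+o(1)$.

Fix a small $\varepsilon>0$.

- If $s\le3-\varepsilon$, some $h_j$ has level at least $\tau+\varepsilon/3-o(1)$. Hence $p=o(1)$.
- If $3+\varepsilon\le s\le W+4$, the mean level of $G$ is below $\tau$ by a constant. All initial levels in $G$ were at least $\tau-o(1)$. By the second part of (5), the largest level in $G$ is also below $\tau$ by a constant. By the first part, the logits in $G$ differ by $o(1)$. Hence $p=m/(m+3)+o(1)\ge1-\delta$.

Partners begin this phase together. By (10), their weights are $1+o(1)$ whenever both are in the first regime or both are in the second. Their weights always lie in $[1/3,2]$, so the passage between these situations takes time $O(\varepsilon)$. Since $\varepsilon$ is arbitrary, $s$ equals the elapsed time up to $o(1)$.

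The phase thus ends at $s=W+3+o(1)$, that is, at $T=4iW+o(1)$. At that point all levels are at least $1/4-o(1)$, and $y_{h_0}=O(1)$.

Afterwards $h_0$ is greedy. By Lemma 3(a,b), the levels move by $o(1)$ during the rest of the round, and $p=O(1/L)$ after a further time $1/8$. This proves (12). At any $T\in[10W-1,10W+1]$, we also have $\pi(h_0)\ge1-1/L$, positive logits, and a reading in $[21W,23W]$. So the source falls asleep.

**Step 2: the stopwatch of the receiver is reset.** The receiver sleeps until $T=-W-1/4$, when Lemma 7 describes its logits. During the next half unit of time, the variable $y$ of its stopwatch changes by at most $(1+o(1))L$. The reading thus remains in the slot of $h_0$.

On $[-W+1/4,-1/4]$, reset is greedy by Lemma 5(c). So $\Psi_{\rm reset}$ gains $(2W-1+o(1))L>(\Lambda+2)L$, and $y<0$ at $T=-1/4$. Lemma 3(b) also bounds $\Psi_{\rm reset}$ above by $O(L)$, so $y\ge-O(\log L)$ throughout the round.

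It follows that $R\in[-o(1),1/2+o(1)]$ on $[-1/4,1/4]$. From then on the stopwatch runs, and

$$|R-T|\le\tfrac14+o(1). \tag{13}$$

We end the round when this reading reaches $10W$.

Until $T=1/4$, channels $1$ and $2$ are off, so the greedy actions of the receiver's cells are free. At each of these steps, either $S>0$ or the reading is interior to an extreme slot. By Lemma 4(a,b), only $h_0$ and $h_1$ can be greedy.

**Step 3: the costly actions are promoted.** Consider a cell $(k,i,e)$ of the receiver after $T=1/4$. We apply Lemma 5 with (12) and (13). Up to $o(1)$ errors in the endpoints, the greedy action is

- costly when $R\in[(4e-1)W+\frac12,\ 4eW-\frac12]$;
- free when $R\notin[(4e-1)W-\frac12,\ 4eW+\frac12]$.

Lemmas 4(c) and 6 now give the following schedule in local time.

1. The action $h_1$ is greedy for a time exceeding $\Lambda+1$.
2. The actions $f_0,c_0,\dots,c_{m+1}$ are greedy for a total time $W+2+O(1/L)$. Each of $c_1,\dots,c_m$ receives $\tau+O(1/L)$, and each of $f_0,c_0,c_{m+1}$ receives between $1/2-o(1)$ and $3+o(1)$.
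3. The action $h_2$ is greedy until the end of the round, for a time exceeding $\Lambda+1$.

Apply Lemma 3(d) with $G=\{h_0,h_1,h_2\}$. Since $(\Lambda-W-2)/3=\tau+1$, its hypothesis holds with $b=L/2$ on every initial part of the round. Thus $p=O(e^{-L/2})$, even after the last step before a putative stop. Hence no stop occurs.

At the end of the round, each level outside $G$ equals its greedy time, and the mean level of $G$ is $\tau+1$. Both statements hold up to $O(\log L/L)$.

**Step 4: the three leading levels agree.** The action $f_1$ is never greedy in the receiver, and its logit stays $O(\log L)$. Comparing with $f_1$ in Lemma 3(c) shows that all logits stay above $-O(\log L)$. Their sum is $\Lambda L$, so $y_j\ge-\Lambda L-O(\log L)$ for every action.

Each of $h_1,h_2$ has $\Psi<0$ at the start of the round, and is later greedy for an uninterrupted local time exceeding $\Lambda+1$. By Lemma 3(b), it satisfies $0\le y\le O(\log L)$ at the end of that period. Its logit is then within $O(\log L)$ of the largest other logit. That logit belongs to $G$, because the mean over $G$ exceeds every outside logit by at least $L/2$.

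At the end of the period of $h_1$, the logit of $h_2$ is still $O(\log L)$. Hence $\theta_{h_1}-\theta_{h_0}=O(\log L)$, and this persists by Lemma 3(c). At the end of the round, $\theta_{h_2}$ is within $O(\log L)$ of both. All three levels are therefore $\tau+1+O(\log L/L)$. Since $\log L/L=o(L^{-1/2})$, the receiver is loaded. ∎

#### A.3.6 Conclusion of the proof

Fix $L$ large enough for the lemmas above. Lemma 8 starts the first round, and each receiver is the source of the next round. On its first turn, a block has slept for a time $(1+o(1))n$ plus at most $n-1$ rounds. On later turns, it has slept for $n-2$ rounds. Each round lasts between $12W-1$ and $12W+1$, so these times lie in $[n/2,13Wn]$.

Since $\sum_t\eta_t=\infty$, Lemma 9 applies indefinitely. By Lemma 5(b), each pair of cells has mean cost $M+O(\delta)$ infinitely often, and mean cost $O(\delta)$ infinitely often. Hence $V^{\pi_t}$ does not converge.

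Finally, let $a^*(s)$ be the unique optimal action at $s$. By continuity, there is $\varepsilon>0$ such that these are the only greedy actions on the set

$$\{\pi:\ \pi(a^*(s)|s)\ge1-\varepsilon\ \text{ for all }s\}.$$

By Lemma 3(b), a trajectory that enters this set stays in it and converges. Our trajectories therefore never enter it. By (6),

$$\|V^*-V^{\pi_t}\|_\infty\ge\varepsilon\min_{s,\ a\ne a^*(s)}\Delta(s,a)>0\quad\text{for all }t.\qquad\blacksquare$$
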